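# MULTITERMINAL NETS IN TWO-SIDED GRID GRAPHS: MANHATTAN ROUTING WITH $d+O(f)$ LINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nets having any number of terminals, all located on the uppermost and lowermost lines of a rectilinear grid. The density $d$ and the flux $f$ are the two classical lower bounds on the number of lines of a Manhattan routing. We prove that $d+O(f)$ lines always suffice, if $O(f)$ columns may be added at the ends of the grid. This has been known for two-terminal nets since 1983. For arbitrary nets, the best previous bound was $3d/2+O(\sqrt{d\log d})+O(f)$.

We deduce that edge disjoint trees exist with $d+O(\sqrt d)$ lines and no additional column, except when every border vertex belongs to a two-terminal net joining the two sides. Hence, with $m$ lines and uniform capacity $c$, the maximum integer multiflow of multiterminal nets is at least $1-O(1/\sqrt m)$ times the minimum multicut, minus $c$. The proofs use the recent solution of the Komlós conjecture.

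**Keywords:** channel routing, multiterminal net, grid graph, integer multiflow, discrepancy.

## 1 Introduction

### 1.1 The channel routing problems

A *two-sided grid*, or *channel*, is a rectilinear grid whose terminals lie on its uppermost and lowermost lines. Its *density* $d$ is the largest number of nets that have to pass between two consecutive columns. When each net has two terminals, Frank [5] shows that the density essentially determines the number of lines needed for edge disjoint paths. Bentz, Costa and Roupin [2] use this theorem to solve the maximum integer multiflow and minimum multicut problems in uniform two-sided grids, and to show that the two optimal values differ by at most one.

Nets in a circuit usually have more than two terminals, and must be connected by trees. Minimizing the number of lines is then $\mathcal{NP}$-hard in both standard models. The first is the *edge disjoint*, or *knock-knee*, model [12]. The second is the more restrictive *Manhattan* model [13], where horizontal and vertical wires occupy two separate layers. The basic question is whether multiterminal nets need substantially more lines than two-terminal nets.

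For the Manhattan model, Baker, Bhatt and Leighton [1] introduce a second lower bound, the *flux* $f$. They route two-terminal nets with $d+O(f)$ lines and arbitrary nets with $2d+O(f)$ lines. In the edge disjoint model, $2d-1$ lines suffice (see [11]). Gao and Kaufmann [6] lower the coefficient of $d$ to $3/2$ in both models. To our knowledge, their bounds have not been improved. Models with more layers are studied in [3].

We show that the right coefficient is 1. Moreover, in the Manhattan model, the additive term does not depend on $d$: arbitrary nets satisfy the same bound as two-terminal nets.

| Model | Two-terminal nets | Arbitrary nets [6] | Arbitrary nets, this paper |
|---|---|---|---|
| Manhattan | $d+O(f)$ [1] | $\frac32d+O(\sqrt{d\log d})+O(f)$ | $d+O(f)$ |
| Edge disjoint | $d$ [5, 11] | $\frac32d+O(\sqrt{d\log d})$ | $d+O(\min(f,\sqrt d))$ |

Table 1: Number of lines, when columns may be added at the ends of the grid.

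Both $d$ and $f$ are lower bounds, and either one can be arbitrarily larger than the other. So, in the Manhattan bound, the coefficient of $d$ cannot be decreased and $O(f)$ cannot be replaced by $o(f)$. In particular, channels of bounded flux need only $d+O(1)$ lines.

### 1.2 Working on two-sided grids

Columns are indexed by the integers, and an *interval* is a set of consecutive integers. A grid has $m$ horizontal *lines*. As in [2], it also has two *border lines*, the uppermost and the lowermost, which are not counted in $m$. Each border vertex is attached to the grid by a single vertical edge.

An *instance* is a family $\mathcal N$ of disjoint sets of border vertices, the *nets*, lying in columns $1,\dots,n$. Their elements are the *terminals*, and the other border vertices are *free*. Each net has at least two terminals, although the auxiliary instances of sections 2 and 3 may contain smaller nets. A *through net* consists of one terminal on each border line. It is *straight* if both lie in the same column. We assume that some net is not straight.

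The *strip* $v_x$ lies between columns $x$ and $x+1$. A set *crosses* a strip if it has elements on both sides of it. The density of a strip is the number of nets crossing it, and $d$ is the maximum density of a strip.

A *routing* assigns to each net a connected subgraph that contains the edges attached to its terminals and no other border vertex. These subgraphs must be edge disjoint. The routing is *Manhattan* if no vertex is incident with horizontal edges of two different nets, or with vertical edges of two different nets. It *uses $e$ extra columns* if it lies in columns $1-e,\dots,n+e$.

A column can be inserted in any routing by subdividing the horizontal edges of a strip. Any vertical path in the new column may then be given to one net without violating the Manhattan rule. Hence straight nets can be deleted together with their columns, and put back afterwards.

The flux is defined after this deletion. A set of consecutive vertices of one border line *splits* a net if it contains some, but not all, of its terminals. The *flux* is the largest integer $f$ such that some $2f^2$ consecutive vertices of a border line split at least $2f^2-f$ nets. We have $f\ge1$, and every Manhattan routing has at least $\max(d,f)$ lines [1].

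All the constants hidden in the notation $O(\cdot)$ are absolute.

### 1.3 Organization of the paper

Section 2 gives tools for moving terminals along a border line.

In section 3, we prove that $d+O(1/\varepsilon)$ lines suffice when an evenly spread proportion $\varepsilon$ of the border vertices is free. We divide the nets into two families of density about $d/2$ and route one above the other. Each family needs half of the occupied columns, but both can use all the empty ones. Thus the proportion of empty columns almost doubles. One division costs only $O(\varepsilon^{-8/9})$ lines, whatever $d$ and $n$ are, so the whole recursion costs $O(1/\varepsilon)$ lines.

The bound $d+O(f)$ follows in section 4. Section 5 deals with edge disjoint routings, multiflows and multicuts, and section 6 with running times. The division lemma, which has the most technical proof, is proved in appendix A.

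## 2 Preliminary results

The constructions of this section adapt classical devices: assigning horizontal segments to lines by interval coloring [9], and joining terminals near the border or permuting wires through empty columns [1]. Recall that if at most $t$ intervals of a family contain any given column, then the family splits into $t$ subfamilies of disjoint intervals.

**Lemma 1.** *Let $S$ be a finite multiset of integers, $A\subseteq\mathbb Z$, $\alpha\ge1/4$ and $b\ge1$. Assume that $|S\cap I|\le\alpha|I|+b$ and $|A\cap I|\ge\alpha|I|-b$ for every finite interval $I$. Then $S$ can be mapped injectively into $A$ by moving each element to the right by at most $\lceil8b\rceil$. The same holds to the left.*

*Proof.* Let $t=\lceil8b\rceil$. The possible images of each element are the members of $A$ in an interval, so it suffices to check Hall's condition for the elements lying in an interval $I$. Their number is at most $\alpha|I|+b\le\alpha(|I|+t)-b$, as required. □

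A *transfer* on a border line maps each terminal of that line to a column, in such a way that terminals with the same image belong to the same net. Replacing the terminals by their images gives the *transferred instance*. A *class* consists of an image together with the terminals mapped to it. The *load* of the transfer is the maximum number of classes crossing a strip. Three facts follow from the definition:

- The load of a composition of transfers is at most the sum of their loads.
- A transfer moving each terminal by at most $t$ columns has load at most $2t$.
- A transfer increases the density by at most its load.

A transfer on the uppermost line is *realized in $t$ lines* if there is a Manhattan routing of its classes with $t$ lines, the images being placed on the lowermost line. Stacking this routing on top of a routing of the transferred instance gives a routing of the original instance, and preserves the Manhattan rule. The lowermost line is treated symmetrically.

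A *gap* is a pair of terminals of a net that are consecutive among its terminals on one border line. To *merge* a set of gaps is to remove the right end of each of them. Each removed terminal is mapped to the nearest remaining terminal on its left in the same net and on the same border line. This is a transfer, whose load is at most the maximum number of merged gaps crossing a strip. It does not increase the density.

**Lemma 2.** *A transfer of load at most $b$ that maps each class to the column of one of its terminals can be realized in $b+1$ lines, with no extra column. In particular, this applies to a merging.*

*Proof.* Join the columns of each class by a horizontal segment. At most $b+1$ segments meet any column, so they fit on $b+1$ lines. Each terminal goes down to its segment, and the one in the image column continues to the bottom. □

We shall also move wires that run down the columns. Suppose that some wires must go to distinct vacant columns, and that at most $t$ of the intervals they have to travel contain any given column. Then $t$ lines suffice to perform all these *moves*, each with one horizontal segment.

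**Lemma 3.** *Let $S$ and $S'$ be finite sets of columns, and let $\varphi:S\to S'$ be an injection moving each element by at most $t$. Then some injection $\varphi^*:S\to S'$ has load at most $2t$ and can be realized in $2t+1$ lines, within the smallest interval containing $S\cup S'$.*

*Proof.* Let $\varphi^*$ fix $S\cap S'$. For $x\in S\setminus S'$, follow $x,\varphi(x),\varphi^2(x),\dots$ until the sequence leaves $S$, and let $\varphi^*(x)\in S'\setminus S$ be its last term. These sequences are finite and disjoint, because $\varphi$ is injective and their first terms are not images.

At most $2t$ steps of $\varphi$ cross a strip, so $\varphi^*$ has load at most $2t$. The moves go to distinct vacant columns, and at most $2t+1$ of them meet any column. □

Let $0<\varepsilon\le1/2$. Column $x$ is *$\varepsilon$-closed* if $\lfloor\varepsilon x\rfloor>\lfloor\varepsilon(x-1)\rfloor$, and *$\varepsilon$-open* otherwise. The number of closed columns in an interval $I$ differs from $\varepsilon|I|$ by less than 1.

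**Lemma 4.** *A transfer of load at most $b$ whose terminals and images lie in $\varepsilon$-open columns can be realized in $O(b+1/\varepsilon)$ lines, with $O(1/\varepsilon)$ extra columns.*

*Proof.* By lemma 2, we may assume that the transfer is injective. Cover the relevant columns by consecutive *blocks* of $r=\lceil3/\varepsilon\rceil$ columns. Each block has at least two closed columns.

Extend the transfer to a permutation of the open columns of these blocks, by matching unused sources to unused images from left to right. At most $b$ of these dummy wires cross a strip. Hence each boundary between blocks must be crossed by the same number of wires in both directions, and this number is at most $b$. Call the boundary *active* if this number is positive.

Consider a maximal run of consecutive active boundaries. Choose an inclusionwise minimal set of rightward wires which together have to cross all of them. By minimality, these wires lie in distinct blocks, the first of which is the first block of the run. Send each chosen wire to the block of the next one, and the last one to the last block of the run. No wire goes beyond its destination block, and each boundary of the run is crossed once. Do the same leftwards, and treat all the runs simultaneously.

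Each block sends at most two wires, and receives as many as it sends. First move the outgoing wires to closed columns of their own blocks. Then move them to the vacated columns of their new blocks. This takes $O(1)$ lines.

After at most $b$ such rounds, every wire lies in its destination block. Using one closed column as a buffer, each block is then put in order by at most $2r$ moves. All the blocks are treated in parallel, in $2r$ lines. □

Our last tool is the former Komlós conjecture, proved by Guo, Fang and Lu [7]. We quote the constant obtained in the elementary proof of Karingula and Lovett [10].

**Theorem 1 (Guo, Fang and Lu).** *If every column of a real matrix $M$ has Euclidean norm at most $B$, then there is a vector $\chi$ with entries $\pm1$ such that $\|M\chi\|_\infty\le36B$.*

## 3 Routing sparse instances

An instance is *$(\varepsilon,b)$-sparse* if, on each border line, every interval $I$ contains at most $(1-\varepsilon)|I|+b$ terminals. This section proves the following theorem.

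**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $b\ge0$. Every $(\varepsilon,b)$-sparse instance of density at most $d$ has a Manhattan routing with $d+O(b+1/\varepsilon)$ lines and $O(b+1/\varepsilon)$ extra columns.*

### 3.1 A relaxed problem

Lemma 4 is too expensive to be applied at each step of the recursion. We shall therefore compose the transfers and realize them only once, at the end. We also need a way to force a net to reach a given column.

In a *marked instance*, each net may have a *left mark* and a *right mark*, which are columns. The subgraph of the net must reach a column at or to the left of its left mark, and a column at or to the right of its right mark. If a net receives several left marks, we keep the leftmost one, and symmetrically for right marks.

Terminals and marks are called *points*. There are four *kinds* of points: upper terminals, lower terminals, left marks and right marks. Each net has at least one point, but need not have a terminal. Its *span* is the smallest interval containing its points. The density and the number of extra columns are now defined with respect to all the points.

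An *$\varepsilon$-instance* is a marked instance whose points lie in $\varepsilon$-open columns, with at most one point of each kind in each column. If its density is $d$, a *relaxed routing with parameter $D$* consists of:

- a transfer of load at most $D$ on each border line, all of whose images are columns occupied by terminals of that line;
- a Manhattan routing of the transferred instance which respects the marks, and has at most $d+D$ lines and at most $D$ extra columns.

The images of the transfers are called *ports*. Let $D(\varepsilon)$ be the least $D$, possibly infinite, such that every $\varepsilon$-instance has a relaxed routing with parameter $D$.

**Lemma 5.** $D(1/2)\le5$.

*Proof.* All the points lie in odd columns. We use the identity transfers. Give each net a horizontal segment covering its span and one more column on the right. At most $d+4$ segments meet a column, so they fit on $d+4$ lines.

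An upper terminal goes down to its segment. A lower terminal in column $x$ steps to column $x+1$ on an additional last line, and then goes up to its segment. □

### 3.2 Dividing an instance

Let $k\ge2$ be a power of 2, and put
$$q=k^8,\qquad w=k^{10}.$$
The *link columns* are the columns congruent to 0 or 1 modulo $w$.

A *division* of a marked instance distributes the points of each net among a sequence of one or more *fragments*. Consecutive fragments are joined by a *link*, and each link has its own link column. Both fragments of a link receive a left mark and a right mark in that column. The fragments are then regarded as nets.

**Lemma 6.** *There is an absolute constant $C_0>0$ with the following property. Let $\mathcal N$ be an $\varepsilon$-instance of density $d$. After a merging of load $O(q)$ on each border line, $\mathcal N$ has a division whose fragments can be split into two families $\mathcal N^+$ and $\mathcal N^-$ such that:*

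*(a) each family has density at most $d/2+O(q)$;*

*(b) in every interval $I$, each family has at most $\left(\frac{1-\varepsilon}2+\frac{C_0}w\right)|I|+O(q)$ points of each kind;*

*(c) the column of each link is within distance 1 of the original span of its net.*

The proof of lemma 6 is given in appendix A.

### 3.3 The recursion

Put $C_1=C_0+1$.

**Lemma 7.** *Let $0<\varepsilon<1/2$ and $4/w\le\varepsilon'\le1/2$. Assume that*
$$\frac{1-\varepsilon'}{2-\varepsilon'}\ \ge\ \frac{1-\varepsilon}2+\frac{C_1}w.\tag{1}$$
*Then $D(\varepsilon)\le2D(\varepsilon')+O(q)$.*

*Proof.* Write $D'=D(\varepsilon')$. Take an $\varepsilon$-instance $\mathcal N$ of density $d$, and apply lemma 6.

*Sharing the columns.* Deal the columns that are not link columns to the integers $y$, from left to right. An $\varepsilon'$-closed $y$ receives one column $\lambda^+(y)=\lambda^-(y)$. An $\varepsilon'$-open $y$ receives two columns $\lambda^+(y)<\lambda^-(y)$. Let $A^\pm=\{\lambda^\pm(y):y\text{ is }\varepsilon'\text{-open}\}$. Then
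$$A^+\cap\lambda^-(\mathbb Z)=A^-\cap\lambda^+(\mathbb Z)=\emptyset.\tag{2}$$
Each of $A^+$ and $A^-$ has $\alpha|I|\pm O(1)$ elements in an interval $I$, where, by (1),
$$\alpha=\Big(1-\frac2w\Big)\frac{1-\varepsilon'}{2-\varepsilon'}\ \ge\ \frac{1-\varepsilon}2+\frac{C_0}w\ \ge\ \frac14 .$$

By (b) and lemma 1, the points of each kind of $\mathcal N^\pm$ can be moved injectively into $A^\pm$, each by $O(q)$ columns. We move the left marks to the left, and all the other points to the right. Only $O(q)$ points pass over a given strip, so both densities remain at most $d/2+O(q)$.

Renaming column $\lambda^\pm(y)$ as $y$ turns $\mathcal N^\pm$ into an $\varepsilon'$-instance. Take a relaxed routing with parameter $D'$ of each of these two instances.

*Assembling the two routings.* Draw the routing of $\mathcal N^+$ above that of $\mathcal N^-$. Place their columns $y$ at $\lambda^+(y)$ and $\lambda^-(y)$ respectively, subdividing the horizontal edges as needed. Extend each lower port of the upper routing straight down through the lower routing. Extend each upper port of the lower routing straight up. The ports of $\mathcal N^\pm$ lie in $A^\pm$, so by (2) the Manhattan rule is respected.

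Marks were moved outwards, so the original marks are respected. In particular, both fragments of a link meet the column of this link. Neither routing has a vertical edge in that column. We can therefore join the two fragments by a vertical path there. Each net of $\mathcal N$ is now connected.

*Restoring the ports.* Consider one border line. Let $S$ be its set of ports, and let $S'$ be the set of columns occupied on it by the terminals of $\mathcal N$. Each port is the moved position of a terminal, and distinct ports are positions of distinct terminals. Hence there is an injection from $S$ to $S'$ moving each element by $O(q)$. By lemma 3, $O(q)$ more lines bring the ports into $S'$.

*Counting.* On each border line, the final transfer is composed of the merging, the moves into $A^\pm$, the transfers of the two relaxed routings, and the map given by lemma 3. Its load is at most $2D'+O(q)$.

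The number of lines is at most $2(d/2+O(q)+D')+O(q)=d+2D'+O(q)$.

Finally, $\varepsilon'\ge4/w$ gives $(2-\varepsilon')/(1-2/w)\le2$. So $t$ consecutive integers $y$ are spread over at most $2t+O(1)$ columns. With (c), this bounds the number of extra columns by $2D'+O(q)$. □

**Proposition 1.** $D(\varepsilon)=O(1/\varepsilon)$.

*Proof.* For $\varepsilon<1/2$, let $k$ be the least power of 2 such that $w=k^{10}\ge40C_1\varepsilon^{-10/9}$. Then $q=O(\varepsilon^{-8/9})$. Put
$$\varepsilon'=\min\Big(\frac12,\ \frac{2\varepsilon}{1+\varepsilon}-\frac{4C_1}w\Big).$$
The function $z\mapsto(1-z)/(2-z)$ equals $(1-\varepsilon)/2$ at $z=2\varepsilon/(1+\varepsilon)$, and its derivative is at most $-1/4$ on $[0,1]$. Hence (1) holds.

We have $4C_1/w\le\varepsilon^{10/9}/10$. Thus, if $\varepsilon'<1/2$, the ratio $\rho=\varepsilon'/\varepsilon$ satisfies
$$\rho\ge\frac65\qquad\text{and}\qquad\frac2\rho=1+\frac{2-\rho}\rho\le\exp(3\varepsilon^{1/9}).\tag{3}$$
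In all cases $\varepsilon'\ge\varepsilon\ge4/w$, and lemma 7 gives $D(\varepsilon)\le2D(\varepsilon')+O(\varepsilon^{-8/9})$.

Iterating, we obtain $\varepsilon=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_r=1/2$. The first inequality of (3) gives $\sum_{i<r}\varepsilon_i^{1/9}=O(1)$. The second then gives $2^i=O(\varepsilon_i/\varepsilon)$ for $i<r$. By lemma 5,
$$D(\varepsilon)\le5\cdot2^r+\sum_{i<r}2^i\,O(\varepsilon_i^{-8/9})=O(1/\varepsilon)\Big(1+\sum_{i<r}\varepsilon_i^{1/9}\Big)=O(1/\varepsilon).\qquad\square$$

*Proof of theorem 2.* By lemmas 1 and 3, $O(b+1)$ lines and extra columns bring the terminals into $\varepsilon$-open columns. We obtain an $\varepsilon$-instance without marks, of density at most $d+O(b+1)$. By proposition 1, it has a relaxed routing with parameter $O(1/\varepsilon)$. The terminals and ports of this relaxed routing lie in open columns. Hence lemma 4 realizes its two transfers with $O(1/\varepsilon)$ more lines and extra columns. □

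## 4 Routing in the Manhattan model

We can now prove the main result. As in [1], a bound on the flux allows us to free some border vertices.

**Theorem 3.** *Every instance of density $d$ and flux $f$, with nets of any sizes, has a Manhattan routing with $d+O(f)$ lines and $O(f)$ extra columns.*

*Proof.* Delete the straight nets with their columns, and put $r=f+1$. Partition each border line into blocks of $2r^2$ consecutive vertices.

A block $B$ splits fewer than $2r^2-r$ nets. So more than $r$ of its vertices are not the leftmost terminal in $B$ of a split net. Each such vertex is of one of three sorts:

1. a free vertex;
2. the right end of a gap contained in $B$;
3. the leftmost terminal of a net contained in $B$.

A net contained in $B$ has a gap, so the third sort is no more numerous than the second. Therefore, by merging at most $\lceil r/2\rceil$ gaps contained in $B$, we obtain at least $r/2$ free vertices in $B$.

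By lemma 2, $O(r)$ lines suffice to do this in all the blocks. Every interval $I$ now contains at least $|I|/(4r)-r$ free vertices on each border line. The new instance is thus $(1/(4r),r)$-sparse, and theorem 2 applies. □

Since $d$ is a lower bound, this routing has at most $O(f)$ more lines than an optimal one. It is asymptotically optimal whenever $f=o(d)$.

## 5 Edge disjoint routings, multiflows and multicuts

### 5.1 Removing the dependence on the flux

In this section, routings need not be Manhattan. A long interval filled with through nets has no gap to merge. We first show that such intervals can be eliminated.

**Lemma 8.** *For every instance $\mathcal N$ of density at most $d$, there is an instance $\mathcal N'$ of density at most $d$ such that:*

*(a) a routing of $\mathcal N'$ yields a routing of $\mathcal N$ with the same numbers of lines and of extra columns;*

*(b) on each border line of $\mathcal N'$, every interval $I$ contains at least $|I|/16-3d$ vertices that are free or are right ends of gaps.*

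*Proof.* Write $a\to b$ for a through net whose upper and lower terminals lie in columns $a$ and $b$. If $a<a'$ and $b<b'$, an *exchange* replaces $a\to b$ and $a'\to b'$ by $a\to b'$ and $a'\to b$. By planarity, paths for the two new nets share a vertex. Swapping their tails at this vertex routes the two old nets.

An exchange increases the number of inversions among the through nets. Perform exchanges that keep the density at most $d$, until none is left. Then delete the straight nets with their columns. This defines $\mathcal N'$, and (a) holds.

Call a column *pure* if both its border vertices belong to through nets, and *impure* otherwise. Let $a\to x$ and $x\to b$ be the nets of a pure column $x$. If $a$ and $b$ were on opposite sides of $x$, exchanging these nets would change no density. So the column is either an *opening*, with $a,b>x$, or a *closing*, with $a,b<x$. An opening raises the density by 2, a closing lowers it by 2, and an impure column changes it by at most 2.

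Let $x$ be a closing and $y>x$ an opening. There are nets $x\to b$ and $a\to y$ with $b<x<y<a$. Exchanging them adds 2 to the densities between $x$ and $y$, and changes no other density. Hence some strip between $x$ and $y$ has density at least $d-1$.

Cut $I$ at all the strips of density at least $d-1$. In each part, the openings precede the closings. Suppose that a part has $o$ openings, and $u$ impure columns before its last opening. If it is not the first part, then $d-1+2o-2u\le d$, so $o\le u$. For the first part, $o\le u+d/2$. Closings are compared in the same way with the impure columns that follow the first closing of their part. Thus $I$ has at most $(|I|+d)/2$ pure columns.

Among the nets contained in $I$, let $\tau$ be the number of through nets. Let $\tau_1$ count those with at least two upper terminals, and $\tau_2$ those with one upper terminal and at least two lower ones. Counting terminals, we get
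$$\tau+2\tau_1+\tau_2\le|I|,\qquad\tau+2\tau_2\le|I|,\qquad2\tau\le|I|+\frac{|I|+d}2 .$$
Adding these inequalities with weights $\frac12,\frac14,\frac18$ gives $\tau+\tau_1+\tau_2\le(15|I|+d)/16$.

At most $2d$ nets meet $I$ without being contained in it. So at most $15|I|/16+3d$ nets have their leftmost upper terminal in $I$. Every other upper vertex of $I$ is free or is the right end of a gap. The lowermost line is symmetric. □

**Lemma 9.** *Every instance of density at most $d$, where $d\ge1$, has a routing with $d+O(\sqrt d)$ lines and $O(\sqrt d)$ extra columns.*

*Proof.* Pass to the instance $\mathcal N'$ of lemma 8, and let $r=\lceil\sqrt d\rceil$. Order the gaps of one border line by their left ends, and form consecutive groups of $r$ gaps, the last group being possibly incomplete. Form a second system of groups in the same way, using the right ends.

Each gap joins its two groups, which defines a bipartite multigraph of maximum degree at most $r$. By König's theorem, its edges can be properly colored with $r$ colors. A color class $M$ has at most one gap in each group, and exactly one in each complete group. So, for every $x$, the number of left ends of $M$ up to column $x$ is within 1 of a fraction $1/r$ of all the left ends up to $x$. The same holds for right ends.

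At most $d$ gaps cross a strip, so at most $d/r+2$ gaps of $M$ do. Merge $M$, and proceed likewise on the other border line. By lemma 2, this takes $O(\sqrt d)$ lines.

By lemma 8(b), an interval $I$ now has at least $(|I|/16-3d)/r-2$ free vertices on each border line. The instance is $(1/(16r),O(\sqrt d))$-sparse, and theorem 2 applies. □

To remove the extra columns, we use the following part of the theorem of Frank [5], as stated in [2, theorem 2].

**Theorem 4 (Frank).** *If every net has two terminals and some border vertex in columns $1,\dots,n$ is free, then there is a routing with $d+1$ lines and no extra column.*

**Theorem 5.** *There is a constant $C_2$ such that every instance of density $d$ on $n$ columns which does not consist of $n$ through nets has a routing with at most $d+C_2\sqrt d$ lines and no extra column.*

*Proof.* Let $C$ be such that lemma 9 uses at most $C\sqrt d$ extra columns. Put $t=\lceil2C\sqrt d+4C^2\rceil$, so that $t\ge C\sqrt{d+2t}$. Let $\tau$ be the number of nets meeting both border lines. By assumption, $\tau<n$.

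For any $j\le n-\tau$, we can obtain at least $j$ free vertices on each border line by merging at most $j$ gaps there, and dropping every net reduced to a single terminal. Indeed, merging all the gaps would leave only $\tau$ terminals on that line. By lemma 2, this takes $O(j+1)$ lines.

If $n-\tau<2t$, take $j=n-\tau$. Only through nets remain and some vertex is free, so theorem 4 completes the routing.

Otherwise, take $j=2t$. On each border line, move the terminals into columns $t+1,\dots,n-t$, preserving their order and moving each by at most $t$ columns. This transfer has load at most $t$, and theorem 4 routes it with $t+1$ lines inside columns $1,\dots,n$. The transferred instance has density at most $d+2t$. Lemma 9 routes it with $d+O(\sqrt d)$ lines, also inside columns $1,\dots,n$. □

The instances excluded from theorem 5 have only two-terminal nets, and are settled in [2, 5].

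### 5.2 The integer multiflow and multicut problems

Fix a grid with $m$ lines and $n$ columns. All the edges, including those attached to terminals, have the same integer capacity $c$. An *integer multiflow* is a multiset of trees, each connecting all the terminals of one net, with at most $c$ trees on any edge. Its value is the number of trees. A *multicut* is a set of edges whose removal separates at least two terminals of every net. Its value is its total capacity. For two-terminal nets, these are the notions studied in [2].

**Corollary 1.** *For nets of any sizes, the maximum value $\nu$ of an integer multiflow and the minimum value $\gamma$ of a multicut satisfy*
$$\Big(1-\frac{C_2+1}{\sqrt m}\Big)\gamma-c\ \le\ \nu\ \le\ \gamma .$$

*Proof.* Every tree meets every multicut, so $\nu\le\gamma$. For the other inequality, we use the linear program of [2]:
$$\max\Big\{\sum_Nz_N\ :\ \sum_{N\text{ crossing }v_x}z_N\le m\ \text{ for all }x,\quad0\le z_N\le1\Big\}.$$
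Let $K^*$ be its optimal value. Its constraints form an interval matrix, so the program and its dual have integral optimal solutions.

As in [2], an integral dual optimum selects strips, at cost $m$ each, and nets, at cost 1 each. Every net is selected or crosses a selected strip. Remove the edges of the selected strips, and the edge attached to one terminal of each selected net. This gives a multicut, so $\gamma\le cK^*$.

Let $m'=\lfloor m-C_2\sqrt m\rfloor$. If $m'<1$, the claimed lower bound is not positive. Otherwise, scale an optimal solution by $m'/m$. By integrality, there is a family of at least $(m'/m)K^*$ nets of density at most $m'$. After dropping at most one net, theorem 5 routes this family in the given grid. Taking $c$ copies of each tree, we get $\nu\ge(m'/m)cK^*-c$. □

## 6 Algorithmic aspects

All the proofs are constructive, given the signs of theorem 1. In sections 4 and 5 we have $1/\varepsilon=O(\sqrt n)$. The recursion of proposition 1 then creates $O(1/\varepsilon)$ instances, each of size polynomial in $n$, and applies theorem 1 at most once to each.

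The other steps are interval colorings, bipartite matchings and edge colorings, the moves of lemma 4, and at most $n^2$ exchanges in lemma 8. Guo, Fang and Lu [8] find signs as in theorem 1, with some absolute constant, in polynomial time in the unit-cost real-RAM model. In that model, the routings of theorems 3 and 5 and the multiflow of corollary 1 can therefore be computed in time polynomial in the size of the grid.

## 7 Conclusion

We have shown that the Manhattan bound $d+O(f)$ holds for nets of any sizes, so that the factors 2 and $3/2$ of the earlier bounds are unnecessary. For edge disjoint trees, the density condition and the multiflow-multicut relation of the two-terminal case remain asymptotically valid.

The hidden constants are large, and we have not tried to optimize them. It would be useful to obtain $d+Cf$ lines for a small constant $C$. We also do not know whether theorem 3 can be proved without theorem 1, which is what makes the cost of a division both $o(1/\varepsilon)$ and independent of $d$ and $n$.

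## A Proof of lemma 6

Recall that $q=k^8$ and $w=k^{10}$. We also put $g=k^{13}$ and $L=k^{18}$, so that
$$g/q=L/g=k^5\qquad\text{and}\qquad L=qw.$$
Throughout the proof, the span of a net and the strips it crosses are those it has before any merging. A net is *long* if its span has more than $g$ columns, and *short* otherwise.

**Lanes.** At most $d+4$ spans contain a given column. So the nets can be distributed among $2p$ *lanes*, where $p=\lceil d/2\rceil+2$, in such a way that the spans in one lane are disjoint. Group the lanes into $p$ *pairs*. Put $\sigma(N)=1$ if $N$ is in the first lane of its pair, and $\sigma(N)=-1$ otherwise.

**Sections.** List the points of each pair from left to right. Divide each list into consecutive groups of $4w$ points, the last group being possibly incomplete.

A *window* is an interval $[jw,(j+1)w)$. It contains at most $4w$ points in total. Hence any $t$ complete groups, taken from any pairs, meet at least $t$ windows. By Hall's theorem, we can assign distinct windows to all the complete groups, so that each complete group has a point in its window.

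If a group is assigned the window starting at $jw$, we *cut* its pair between columns $jw-1$ and $jw$. The cuts of a pair divide $\mathbb Z$ into intervals, called the *sections* of this pair. Sections of different pairs are regarded as different objects.

If a complete group of a pair lies inside one of its sections, then the window of this group is the first window of that section. So there is at most one such group, and the section meets at most three groups. Therefore
$$\text{a section contains at most }12w\text{ points of its pair.}\tag{4}$$

**Fragments.** A short net forms a single fragment. A long net has one fragment for each section of its pair that meets its span, and this fragment receives the points of the net in that section.

A link across the cut at $jw$ uses column $jw$ if its net is in the first lane, and column $jw+1$ otherwise. Distinct cuts have distinct windows, so distinct links have distinct columns. Property (c) holds. The marks created by links are counted separately at the end. Until then, "point" means a point of $\mathcal N$.

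**First merging.** Merge all the gaps of length at most $q$. This has load at most $q$ on each border line. The remaining terminals of a net on one border line are now more than $q$ apart.

A remaining terminal is *close* if the previous remaining terminal of its net on the same border line is at distance at most $g$. All the other remaining points, including the marks, are *far*.

**Colors.** We introduce a variable $\chi_S\in\{-1,1\}$ for each section $S$, and a variable $\chi_N\in\{-1,1\}$ for each short net $N$. A short net $N$ has *color* $\chi_N$. The fragment of a long net $N$ in section $S$ has color $\sigma(N)\chi_S$. Points take the color of their fragment, and the two colors define $\mathcal N^+$ and $\mathcal N^-$.

A *dyadic interval* has the form $[a2^i,(a+1)2^i)$, with $a\in\mathbb Z$ and $i\ge0$. Controlling all intervals through dyadic ones is a standard device in discrepancy theory (see [4]). We consider three families of linear forms in the variables.

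- **(F1)** For each kind and each dyadic interval $J$ with $|J|\le L$: the sum of the colors of the far points of that kind in $J$.
- **(F2)** For each border line and each dyadic interval $J$ with $|J|\le g$: the sum of the colors of its close terminals in $J$.
- **(F3)** Let $N$ be a short net and $S$ a section of its pair. The integers $x\in S$ such that $N$ crosses $v_x$ form an interval with fewer than $g$ elements. Partition it into $O(\log k)$ dyadic intervals, and give each of them the term $\chi_N-\sigma(N)\chi_S$. For each dyadic interval $J$ with $|J|\le g$, the form is the sum of all the terms given to $J$.

Only finitely many of these forms are nonzero.

**Claim 1.** *For each variable, the sum of the squares of its coefficients is $O(k^{15}\log k)$.*

*Proof.* Consider a short net. It has $O(g/q)=O(k^5)$ remaining points. There are $O(\log k)$ dyadic lengths, so (F1) and (F2) contribute $O(k^{10}\log k)$. Its span meets at most $g/w+2$ sections, so (F3) contributes $O(k^3\log k)$.

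Now consider a section $S$. We first show that each coefficient of $\chi_S$ in (F1) and (F2) is $O(k^5)$.

An interval of at most $g$ columns meets at most two long nets of a lane. Each of them has at most $g/q+1$ remaining terminals in this interval on each border line. This settles (F2).

An interval of at most $L$ columns meets at most $L/g+2$ long nets of a lane. Each of them has at most one mark of each kind, and at most one leftmost terminal on each border line. The other far terminals of a lane on one border line are more than $g$ apart. This settles (F1).

By (4), for each dyadic length, the absolute values of these coefficients add up to at most $12w$. Hence (F1) and (F2) contribute $O(k^5w\log k)=O(k^{15}\log k)$.

Finally, a short net of the pair whose span meets $S$ either has a point in $S$ or spans the whole of $S$. By (4), there are at most $12w+2$ such nets. Each gives $O(\log k)$ terms containing $\chi_S$. A dyadic interval receives at most two of these terms, one for each lane. So (F3) contributes $O(w\log k)$. □

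By theorem 1, the variables can be chosen so that every form has absolute value at most an integer $\Delta=O(k^{15/2}\sqrt{\log k})$. Note that
$$\Delta\log k=O(q)\qquad\text{and}\qquad\Delta/L=O(1/w).\tag{5}$$

**Second merging.** Take a dyadic interval $J$ of length $g$, a border line and a color. Remove $\Delta$ close terminals of this color from $J$, or all of them if there are fewer, by merging the gaps that end at them. Do this for all such choices simultaneously.

The merged gaps have length at most $g$. So those crossing a given strip end in one of two intervals $J$, and the load is $O(\Delta)$. The two mergings together have load $O(q)$.

**Proof of (b).** Fix an interval $I$, a kind and a color. The interval $I$ is a disjoint union of $O(\log k+|I|/L)$ dyadic intervals of length at most $L$. By (F1) and (5), our color has at most half of the far points of this kind in $I$, plus $O(q+|I|/w)$.

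Now consider the close terminals. If a dyadic interval of length $g$ contained $s$ of them before the second merging, then at most $(s+\Delta)/2$ had our color, by (F2). At most $s/2$ of these survive. The part of $I$ not covered by the dyadic intervals of length $g$ contained in $I$ is a disjoint union of $O(\log k)$ shorter dyadic intervals. There, by (F2) and (5), our color has at most half of the close terminals, plus $O(q)$.

The links add $O(|I|/w+1)$ marks in $I$. Since $\mathcal N$ has at most $(1-\varepsilon)|I|+1$ points of each kind in $I$, property (b) follows.

**Proof of (a).** Fix a strip $v_x$. For each net $N$ crossing it, let $S$ be the section of its pair that contains $x$, and call $\sigma(N)\chi_S$ the *lane color* of $N$. Each pair has at most one net of each lane color crossing $v_x$. So each lane color occurs at most $p$ times.

For a long net, the lane color is the color of its fragment in $S$. For the short nets crossing $v_x$, add up the differences between color and lane color. The result is the sum of the forms (F3) over the $O(\log k)$ dyadic intervals of length at most $g$ that contain $x$. By (5), it is $O(q)$ in absolute value. Hence at most $p+O(q)$ of the fragments just considered have a given color.

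Any other fragment crossing $v_x$ does so because of a link in column $x$ or $x+1$, and there are at most four such fragments. Each family thus has density at most $d/2+O(q)$.

This completes the proof of lemma 6. □
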